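# Network Multiple Hypothesis Testing with Growing Bandwidth and Dependent Sensors: False Discovery Rate Control at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple hypothesis testing in a sensor network whose null probabilities and $p$-value distributions are governed by a generalized graph signal. Jian et al. proved asymptotic false discovery rate (FDR) control for an exactly bandlimited signal, a fixed graph and bandwidth, and conditionally independent tests. We remove these three restrictions and determine the optimal rate. Let $I$ be the number of tests, $K$ the bandwidth, $b$ the squared distance from the signal to the band, and $\Lambda$ an index of dependence that equals one under independence. We show that their method remains valid when $b+K\Lambda/I\to0$. We then construct a bias-corrected method whose FDR and power are within $O(b+K\Lambda/I)$ of the nominal level and the oracle power, uniformly over graphs. Under a curvature condition satisfied by the Beta model, its excess FDR is $O(K\Lambda/I)$ regardless of $b$, and a margin of this order gives exact finite-sample control. A lower bound shows that no strategy improves on the rate $K\Lambda/I$.

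**Index Terms:** Multiple hypothesis testing, false discovery rate, generalized graph signal processing, dependence, minimax rate.

## I. Introduction

A sensor network often has to decide, at many locations and instants, whether a phenomenon is present. Nearby sensors tend to face similar conditions, so their evidence can be pooled. Generalized graph signal processing (GGSP) [2] describes this similarity through a Fourier basis on the joint domain of vertices and time. The usual error measure for the resulting multiple hypothesis testing (MHT) problem is the false discovery rate (FDR) [3].

The paper [4] shows that thresholding the local false discovery rate (lfdr) is optimal under a marginal FDR constraint. The works [5], [6] use side information and prove asymptotic FDR control. Spatial, kernel and covariate-localized lfdr estimates are developed in [7]–[9]. The work closest to ours is that of Jian, Gölz, Ji, Tay and Zoubir [1]. Their method, MHT-GGSP, fits a bandlimited signal by maximum likelihood and thresholds the estimated lfdr. Their main theorem [1, Theorem 3] bounds the limiting FDR, and [1, Theorem 4] identifies the limiting power. Neither gives a rate. Both require a fixed graph, a fixed band containing the signal, and conditional independence.

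Finite-sample results are of two kinds. The methods of [10]–[13] control the FDR without a correct model, but rely on independence or exchangeability conditions. Other results bound the excess error. For SABHA [14], the bound is proportional to a Rademacher complexity, which is of order $\sqrt{K/I}$ for $I$ independent tests in $K$ equal groups. Under a well-conditioned Gaussian copula, it becomes $(K/I)^{1/4}$ up to logarithms. For a related plug-in rule in clustering, [15] obtains remainders of order at least $\sqrt{\ln I/I}$.

In this paper, we determine how bandwidth and dependence jointly limit FDR-controlled detection. There are three contributions.

1. Theorem 1 extends the guarantees of the unmodified MHT-GGSP to growing graphs and bandwidths, approximately bandlimited signals and dependent tests.
2. Theorem 3 and Corollary 1 give a corrected method with FDR and power errors of order $b+K\Lambda/I$. There is no logarithmic factor and no condition on the graph eigenvectors. Under a curvature condition, FDR control needs no bandlimitedness.
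3. Theorem 4 gives a matching lower bound for all strategies, on every graph. The matching rates are, to our knowledge, new for this model even under independence.

Section II sets up the model, and Section III presents the methods and results. Section IV gives an example in which the correction is necessary, and Section V concludes. The proofs are in the appendices.

*Notation:* We write $\operatorname{avg}x_i=I^{-1}\sum_{i=1}^Ix_i$ and $\|x\|^2=\operatorname{avg}x_i^2$. The Euclidean norm is $|\cdot|$, the indicator function is $\mathbb I$, and $x_+=\max(x,0)$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, the family of distributions, the fixed tuning parameters $q,A$, and the quantities in Assumptions 3–5. They never depend on the graph, the bands, $I$ or $\Lambda$. The constant $C_\epsilon$ may also depend on $\epsilon$.

## II. Statistical Model

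Let $\mathcal V$ be the vertex set of a finite graph and $\mathcal T$ the time domain. Tests are conducted at points $(v_i,t_i)\in\mathcal V\times\mathcal T$, $i=1,\dots,I$, with repetitions allowed. An unknown signal takes the value $\gamma_i$ at the $i$th point. These values lie in a compact interval $\mathcal Z$. We treat the points and $\gamma=(\gamma_i)$ as fixed. When they are random, as in [1], our statements apply conditionally on them.

### A. Problem formulation

Test $i$ has a state $H_i\in\{0,1\}$, where $0$ denotes the null, and a $p$-value $P_i$. For a strategy $h$, let $R$, $V$ and $T=R-V$ be the numbers of all, false and true rejections, each divided by $I$. Let $\hat\nu=\operatorname{avg}H_i$. With $0/0=0$, define
$$\mathrm{FDP}=V/R,\qquad \mathrm{FDR}(h)=\mathbb E[V/R],\qquad \mathrm{pow}(h)=\mathbb E[T/\hat\nu].$$
The nominal level is $\alpha\in(0,1)$.

### B. A GGSP model with dependence

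Following [1], we have $\mathbb P(H_i=0)=\pi_0(\gamma_i)$. The density of $P_i$ is $f_0$ under the null and $f_1(\cdot;\gamma_i)$ under the alternative. The functions $\pi_0,f_0,f_1$ are known, and we take $f_0$ to be common to all points. Put
$$f(p;\zeta)=\pi_0(\zeta)f_0(p)+(1-\pi_0(\zeta))f_1(p;\zeta),\qquad \ell(p;\zeta)=\frac{\pi_0(\zeta)f_0(p)}{f(p;\zeta)}.$$
Let $F_0$ and $F$ be the distribution functions of $f_0$ and $f$. The lfdr of test $i$ is $\ell_i=\ell(P_i;\gamma_i)$.

**Assumption 1.**

(i) The function $\pi_0:\mathcal Z\to(0,1)$ is continuous. The functions $f_0$ and $f$ are continuous and positive on $(0,1]$ and $(0,1]\times\mathcal Z$.

(ii) The function $\ell(p;\zeta)$ is strictly increasing in $p$, and $\ell(1;\zeta)=1$.

(iii) As $\delta\to0$, we have $\sup_\zeta\int_0^\delta\sup_z\left|\ln\frac{f(p;\zeta)}{f(p;z)}\right|f(p;\zeta)\,dp\to0$.

Conditions (i) and (ii) follow from the assumptions of [1]. Condition (iii) is a uniform version of the likelihood integrability assumed there.

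A *band* is the span of $K_1K_2$ products $\phi_{k_1}(v)\psi_{k_2}(t)$ of graph and temporal Fourier basis functions, restricted to the sample points. Only its dimension matters below. We therefore consider finitely many nonempty compact sets $\mathcal A_j\subset\mathcal Z^I$, each lying in a subspace of dimension at most $K_j\ge1$. We require $\sum_je^{-K_j}\le1$, which holds for any collection of distinct pairs $(K_1,K_2)$. The approximation errors are
$$b_j=\min_{a\in\mathcal A_j}\|a-\gamma\|^2.$$
For a single band, we write $\mathcal A,K,b$.

**Assumption 2.** There are latent random elements $W_1,\dots,W_I$ and a number $\Lambda\ge1$ such that
$$\mathbb E\prod_i g_i(W_i)\le\prod_i\big(\mathbb E\,g_i(W_i)^\Lambda\big)^{1/\Lambda}\tag{1}$$
for all measurable $g_i\ge0$. Given $W=(W_i)$, the pairs $(H_i,P_i)$ are independent, and the law of the $i$th pair depends on $W$ only through $W_i$.

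Independent tests have $\Lambda=1$. By Hölder's inequality, every joint law is covered with $W_i=(H_i,P_i)$ and $\Lambda=I$. Two intermediate cases are useful.

- If the $W_i$ split into $\Lambda$ groups, each consisting of independent elements, then Hölder's inequality gives (1), as in [16]. This covers dependency graphs of degree less than $\Lambda$.
- If $W$ is Gaussian with correlation matrix $\Sigma$, then (1) holds with $\Lambda=\lambda_{\max}(\Sigma)$ by [17, Theorem 1(i)]. Long-range correlation is allowed.

**Example 1 (Beta model).** The experiments of [1] use $f_0=1$ and $f(p;\zeta)=\beta p^{\beta-1}$, where $\beta=\pi_0(\zeta)=(1+e^{-\zeta})^{-1}$. Here $\ell(p;\zeta)=p^{1-\beta}$. Assumption 1 holds, since the log-likelihood ratios are bounded by $C(1+|\ln p|)$.

## III. Rate-Optimal FDR Control Approach

We first describe the oracle benchmark and revisit MHT-GGSP. We then introduce the correction and show that its rate is optimal.

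### A. Oracle solution

Let $s(z,\eta)=\sup\{p\in(0,1]:\ell(p;z)\le\eta\}$, with $\sup\emptyset=0$. Consider the rule that rejects when $P_i\le s(a_i,\eta)$. Its expected fractions of rejections and of false rejections are
$$d_0(a,\eta)=\operatorname{avg}F(s(a_i,\eta);\gamma_i),\qquad d_1(a,\eta)=\operatorname{avg}\pi_0(\gamma_i)F_0(s(a_i,\eta)).$$
The function
$$G(\eta)=(d_1-\alpha d_0)(\gamma,\eta)=\operatorname{avg}\mathbb E[(\ell_i-\alpha)\mathbb I\{\ell_i\le\eta\}]$$
is continuous and nondecreasing on $[\alpha,1]$. The oracle rejects when $\ell_i\le\eta^*$, where $\eta^*$ is the largest $\eta\in[\alpha,1]$ with $G(\eta)\le0$. Write
$$d_k^*=d_k(\gamma,\eta^*),\qquad T^*=d_0^*-d_1^*,\qquad \nu=\mathbb E\hat\nu,\qquad \mathrm{pow}^*=T^*/\nu.$$
Thus $\mathrm{pow}^*$ is the fixed-design form of the limiting power in [1, Theorem 4].

**Assumption 3.** For some $c_0>0$ and $\bar\eta\le1$, we have $\alpha+c_0\le\eta^*\le\bar\eta-c_0$, and $|G(\eta)|\ge c_0|\eta-\eta^*|$ on $\mathcal I=[\alpha,\bar\eta]$.

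This assumption makes the oracle nondegenerate and implies $d_1^*=\alpha d_0^*$. It imposes no smoothness on $\gamma$.

In the Beta model, $\mathbb P(\ell_i\le\eta)=\eta^{\exp\gamma_i}$. Hence $G(\alpha)\le-c$, $G(1)=1-\nu-\alpha$, and $c(\eta-\alpha)\le G'(\eta)\le C$. Assumption 3 therefore holds whenever the average null probability exceeds $\alpha$ by a fixed amount. One may take $\bar\eta$ equal to or slightly below one.

### B. The plug-in procedure

MHT-GGSP, denoted by $h_0$, chooses $\hat\gamma\in\mathcal A$ to maximize $\sum_i\ln f(P_i;a_i)$. It computes $\hat\ell_i=\ell(P_i;\hat\gamma_i)$ and rejects the largest set $\{i:\hat\ell_i\le\eta\}$ over which $\hat\ell_i-\alpha$ has a nonpositive sum.

**Theorem 1.** *Fix $\alpha$ and a family satisfying Assumption 1. Let the graph, sample points, signal, band and joint law vary with $I$, subject to Assumption 2. If*
$$b+K\Lambda/I\to0\qquad\text{and}\qquad\liminf d_0(\gamma,\alpha)>0,$$
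*then $\limsup\mathrm{FDR}(h_0)\le\alpha$. If Assumption 3 also holds with fixed $c_0$, then $\mathrm{FDR}(h_0)\to\alpha$ and $\mathrm{pow}(h_0)-\mathrm{pow}^*\to0$.*

The regime of [1] is $b=0$, $\Lambda=1$ and fixed $K$. There, the condition on $d_0$ holds almost surely. Theorem 1 does not need identifiable Fourier coefficients, continuous basis functions or a differentiable density.

### C. Estimation and corrected testing procedure

Errors in $\hat\gamma$ affect the ranking of the tests only to second order in power, but they affect the plug-in calibration to first order. We remove the first-order term under the following conditions. Let $\mathcal S=s(\mathcal Z\times\mathcal I)$.

**Assumption 4.**

(i) The threshold $s$ is Lipschitz on $\mathcal Z\times\mathcal I$. The functions $\pi_0,F_0,F$ are $C^2$ on $\mathcal Z$, $\mathcal S$ and $\mathcal S\times\mathcal Z$, respectively.

(ii) For some cut points $\tau_1,\dots,\tau_J$, the vector $m(\zeta)=(F(\tau_k;\zeta))_{k\le J}$ is $C^2$ and satisfies $|m(\zeta)-m(z)|\ge c|\zeta-z|$.

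(iii) Almost surely, $\mathbb P(p<P_i\le p'\mid W_i)\le C(p'-p)$ for all $p<p'$ in $\mathcal S$.

**Assumption 5 (curvature).** There is a Lipschitz map $w:\mathcal Z\to\mathbb R^J$ with
$$(\zeta-z)^2\le w(z)^\top(m(\zeta)-m(z))\le C(\zeta-z)^2.$$

The Beta model satisfies Assumption 4(i), since $s(z,\eta)=\eta^{1+\exp z}$. Take the cut points $\tau$ and $\tau^2$ for any $\tau\in(0,1)$. Then $m_1=\tau^\beta$ and $m_2=m_1^2$. This gives Assumption 4(ii), and Assumption 5 holds with $w(z)$ a constant multiple of $(-2m_1(z),1)^\top$.

Assumption 4(iii) says that each test has some noise of its own. For independent tests, it follows from (i). It also covers the Beta model with $\bar\eta<1$ under a Gaussian copula with a noise floor. To see this, let the states be independent, and let $P_i$ be the quantile of its null or alternative law at $\Phi(\sqrt{1-\sigma_0^2}\,W_i+\sigma_0N_i)$. Here $W$ is a standardized Gaussian field independent of the states, $N$ is independent white Gaussian noise, and $\sigma_0>0$ is fixed. The argument of $\Phi$ has a bounded conditional density, and both distribution functions map $\mathcal S$ into a compact subset of $(0,1)$, which gives (iii).

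The corrected strategy $h_1$ has three steps.

*Step 1: Messages.* Fix $q\in(0,1/2)$. Each bit $\mathbb I\{P_i\le\tau_k\}$ is flipped independently with probability $q$. Subtracting $q$ and dividing by $1-2q$ gives a bounded vector $Y_i$ with $\mathbb EY_i=m(\gamma_i)$.

*Step 2: Estimation.* Choose a band $\hat\jmath$ and an estimate $\hat\gamma\in\mathcal A_{\hat\jmath}$ from the messages. Our default choice minimizes
$$\operatorname{avg}|Y_i-m(a_i)|^2+\lambda K_j/I\quad\text{over }j\text{ and }a\in\mathcal A_j.\tag{2}$$

*Step 3: Calibration.* Define
$$g(\zeta;z,\eta)=\pi_0(\zeta)F_0(s(z,\eta))-\alpha F(s(z,\eta);\zeta),$$
$$u(y;z,\eta)=g(z;z,\eta)+\Big[\partial_\zeta g(\zeta;z,\eta)\big|_{\zeta=z}\frac{m'(z)}{|m'(z)|^2}+Aw(z)\Big]^\top(y-m(z)).$$
Here $A\ge0$ is fixed, and $A=0$ if Assumption 5 is not imposed. For a margin $\vartheta\in[0,1]$, let
$$\widehat G(\eta)=\vartheta+\operatorname{avg}u(Y_i;\hat\gamma_i,\eta),\qquad \hat\eta=\max\{\eta\in\mathcal I:\widehat G(\eta)\le0\}.$$
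Reject test $i$ when $P_i\le s(\hat\gamma_i,\hat\eta)$. If no $\eta$ is feasible, the strategy *abstains* and rejects nothing.

The bias of $u$ is
$$B(\zeta,z,\eta)=u(m(\zeta);z,\eta)-g(\zeta;z,\eta).$$
When $A=0$, both $B$ and $\partial_\zeta B$ vanish at $\zeta=z$. Taylor's theorem then gives $|B|\le A_0(\zeta-z)^2$ for a constant $A_0$ determined by the known functions. Consequently,
$$|B|\le C(\zeta-z)^2,\qquad\text{and}\qquad B\ge(\zeta-z)^2\ \text{ if }A\ge A_0+1.\tag{3}$$
In the second case, a poor fit makes the calibration more conservative.

Several ingredients are borrowed. Step 1 is randomized response [18], and using randomization to leave information for later inference is an idea from selective inference [19]. The derivative term in $u$ is a one-step correction, as in debiased estimation [20]. Criterion (2) and its analysis follow penalized model selection [21].

**Theorem 2.** *Suppose Assumptions 2 and 4(ii) hold. There is a constant $C_0$ such that, for $\lambda\ge C_0\Lambda$, the minimizer of (2) satisfies*
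$$\mathbb E\big[\|\hat\gamma-\gamma\|^2+\lambda K_{\hat\jmath}/I\big]\le C\min_j\,(b_j+\lambda K_j/I).$$

The next theorem is our main result. It allows any estimate computed from the messages, including a local minimizer of (2).

**Theorem 3.** *Suppose Assumptions 1–4 hold. Let $\hat\jmath$, $\hat\gamma\in\mathcal A_{\hat\jmath}$ and $\vartheta\in[0,1]$ be any measurable functions of the messages, and put $\kappa=\Lambda\,\mathbb EK_{\hat\jmath}/I$.*

*(a) For every $I$,*
$$|\mathrm{FDR}(h_1)-\alpha|+|\mathrm{pow}(h_1)-\mathrm{pow}^*|\le C\big(\mathbb E\|\hat\gamma-\gamma\|^2+\kappa+\mathbb E\vartheta\big).$$

*(b) If Assumption 5 holds and $A\ge A_0+1$, then, however inaccurate $\hat\gamma$ is,*
$$\mathrm{FDR}(h_1)\le\alpha+C\kappa-c\,\mathbb E\vartheta.$$

**Corollary 1.** *Suppose Assumptions 1–4 hold, and use estimate (2).*

*(a) With a single band and $\vartheta=0$, the strategy does not use $\Lambda$, and*
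$$|\mathrm{FDR}(h_1)-\alpha|+|\mathrm{pow}(h_1)-\mathrm{pow}^*|\le C(b+K\Lambda/I).$$

*(b) Under the conditions of Theorem 3(b), let $C_1=C/c$ be the ratio of its constants. Discard the bands with $C_1K_j\Lambda>I$, and reject nothing if none remains. With $\lambda=C_0\Lambda$ and $\vartheta=C_1K_{\hat\jmath}\Lambda/I$,*
$$\mathrm{FDR}(h_1)\le\alpha,\qquad \mathrm{pow}(h_1)\ge\mathrm{pow}^*-C\min_j\,(b_j+K_j\Lambda/I).$$

Both parts follow by inserting Theorem 2 into Theorem 3. With one band, the estimate does not depend on $\lambda$. For a discarded band, the power bound is trivial.

### D. Optimality

The quantity $\mathrm{pow}^*$ is optimal under the marginal FDR constraint. In some models it can be exceeded under the FDR constraint by randomizing between rules [22]. The following bound therefore includes all randomized and compound strategies.

**Theorem 4.** *Consider the Beta model with $\alpha<1/2$ and with $0$ in the interior of $\mathcal Z$. There are $c,K_0>0$, depending only on $\alpha$ and $\mathcal Z$, with the following property.*

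*Take any graph and any $n$ sample points, each tested $\Lambda\in\mathbb N$ times, so that $I=n\Lambda$. Take any band of dimension $K\ge K_0$ on these points. For every strategy $h$ based on the full $p$-values, there are a signal $\gamma\in\mathcal Z^I$ in the band, with $\|\gamma\|^2\le K\Lambda/I$, and a joint law such that*
$$(\mathrm{FDR}(h)-\alpha)_++(\mathrm{pow}^*-\mathrm{pow}(h))_+\ge cK\Lambda/I.$$
*This law satisfies Assumptions 1–5 with index $\Lambda$ and uniform constants. When $\Lambda=1$, the tests are independent.*

Thus the rate in Corollary 1 is optimal. For $K\ge K_0$, no method can achieve both limits in Theorem 1 uniformly unless $K\Lambda/I\to0$.

The result also covers smooth signals that are not bandlimited. Take nested bands of dimensions $K=1,2,\dots$, each intersected with $\mathcal Z^I$, and signals with $b_K\le K^{-2r}$ for all $K$. Corollary 1(b) gives exact FDR control with power loss $O((\Lambda/I)^{2r/(2r+1)})$, without knowledge of $r$. For $K=\lfloor(I/\Lambda)^{1/(2r+1)}\rfloor\ge K_0$, the signals in Theorem 4 belong to this class. Hence this rate is also optimal.

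Compared with [1], Theorem 3 replaces two limits by finite-sample bounds, at the price of Assumptions 3 and 4. Compared with [14], the excess FDR is $K\Lambda/I$ instead of $(K/I)^{1/2}$ or $(K/I)^{1/4}$, and it comes with optimal power. Compared with [10]–[13], exact control holds under the dependence of Assumption 2. The methods of [10]–[14], however, do not need a known family of alternatives, while [1] and the present work do.

## IV. A Numerical Example

This closed-form example shows that Theorem 3(b) fails for MHT-GGSP. Take the Beta model on two vertices, with $\beta=1/4$ and $\beta=3/4$, and $I/2$ independent tests at each vertex. Let the band consist of the constant signals.

The maximum likelihood estimate of $\beta$ converges to $1/\operatorname{avg}\mathbb E[-\ln P_i]=3/8$. For $s>0$, the average estimated lfdr over $\{P_i\le s\}$ converges, locally uniformly, to
$$\frac{\frac27s^{7/8}+\frac6{11}s^{11/8}}{s^{1/4}+s^{3/4}}.$$
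This is the conditional mean of $P^{5/8}$ given $P\le s$ under the pooled law, so it is strictly increasing. At level $\alpha=197/20944\approx0.0094$, the threshold therefore converges to $s=2^{-8}$, and
$$\mathrm{FDR}(h_0)\to\frac{s}{s^{1/4}+s^{3/4}}=\frac1{68}\approx1.56\,\alpha.$$
With the same band, Theorem 3(b) gives $\mathrm{FDR}(h_1)\le\alpha+C/I$.

## V. Conclusion

The minimax cost of learning a bandlimited signal for FDR-controlled detection is of order $K\Lambda/I$. A corrected lfdr threshold attains this rate, and under curvature it protects the FDR when the signal lies outside the band. The constants, including those in the margin for exact control, have not been optimized. We do not know whether the same rate is attainable without the noise condition in Assumption 4(iii).

## Appendix A. Preliminaries

The tuples $X_i=(W_i,H_i,P_i,Y_i)$ inherit (1). Indeed, conditional independence, (1) and Jensen's inequality give
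$$\mathbb E\prod_ig_i(X_i)=\mathbb E\prod_i\mathbb E[g_i(X_i)\mid W_i]\le\prod_i(\mathbb Eg_i(X_i)^\Lambda)^{1/\Lambda}.$$
The first lemma is a bound with a quadratic offset, in the spirit of [23].

**Lemma A.1.** *Let $X_1,\dots,X_I$ satisfy (1). Let $\varphi_i(x;z,\eta)$ be bounded by $L$ and $L$-Lipschitz in $(z,\eta)$, for $z\in\mathcal Z$ and $\eta$ in a compact interval containing $\eta^*$. Put*
$$Z(a,\eta)=\operatorname{avg}[\varphi_i(X_i;a_i,\eta)-\mathbb E\varphi_i(X_i;a_i,\eta)],\qquad Z^*=Z(\gamma,\eta^*).$$
*Then $\mathbb E(Z^*)^2\le C\Lambda/I$. For each $\epsilon\in(0,1]$, there is a random $M\ge0$ with $\mathbb EM\le C_\epsilon$ such that, for all $j$, $a\in\mathcal A_j$ and $\eta$,*
$$|Z(a,\eta)-Z^*|\le\epsilon\big(\|a-\gamma\|^2+(\eta-\eta^*)^2\big)+\frac\Lambda I(C_\epsilon K_j+M).$$
*The constants depend only on $L$ and $\epsilon$.*

*Proof.* If $|\psi_i(X_i)|\le c_i$, then (1) and Hoeffding's lemma give
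$$\mathbb E\exp\{x\operatorname{avg}(\psi_i-\mathbb E\psi_i)\}\le\exp\{\Lambda x^2\operatorname{avg}c_i^2/(2I)\}.$$
This proves the first claim. It also shows that $Z$ has sub-Gaussian increments with constant $C\sqrt{\Lambda/I}$ in the metric $(\|a-a'\|^2+(\eta-\eta')^2)^{1/2}$.

We use Dudley's inequality [24, Theorem 8.1.6]. For a process with increment constant $S$ on a set with covering numbers $\mathcal N$, the oscillation is at most $CS(\int_0^\infty\sqrt{\ln\mathcal N(\rho)}\,d\rho+\sqrt x\operatorname{diam})$ with probability at least $1-2e^{-x}$.

Consider the points $(a,\eta)$ with $a\in\mathcal A_j$ that are within distance $r$ of $(\gamma,\eta^*)$, together with that center. Their covering numbers are at most $(Cr/\rho)^{K_j+1}$ for $\rho\le2r$. Hence, with probability at least $1-2e^{-x}$, on this set
$$|Z-Z^*|\le Cr\sqrt{\Lambda(K_j+x)/I}.$$
Apply this bound at the radii $r_k=2^kr_0$, $k\ge0$, with $x$ replaced by $K_j+x+k$ and with $r_0^2=C'\Lambda(K_j+x)/(\epsilon^2I)$. For large $C'$, the $k$th bound is at most $\epsilon r_k^2/4$. For $k\ge1$, this is at most $\epsilon$ times the squared distance of any point outside radius $r_{k-1}$.

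The total failure probability is at most $\sum_{j,k}2e^{-K_j-x-k}\le4e^{-x}$. The smallest admissible $M$ therefore satisfies $\mathbb P(M>C_\epsilon x)\le4e^{-x}$. Integrating over $x$ completes the proof. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, every strategy satisfies, for $\epsilon>0$,*
$$\big|\nu(\mathrm{pow}-\mathrm{pow}^*)-\mathbb E(T-T^*)\big|\le\epsilon\,\mathbb E(T-T^*)^2+C_\epsilon\Lambda/I.$$

*Proof.* Let $\chi=T/\hat\nu\in[0,1]$. Since $T=\chi\hat\nu$,
$$\nu(\chi-\mathrm{pow}^*)=T-T^*-\chi(\hat\nu-\nu).$$
As $\nu\ge c$, this gives $|\chi-\mathrm{pow}^*|\le C(|T-T^*|+|\hat\nu-\nu|)$. Taking expectations shows that the quantity to be bounded equals $|\mathbb E[(\chi-\mathrm{pow}^*)(\hat\nu-\nu)]|$. Now use Young's inequality and $\mathbb E(\hat\nu-\nu)^2\le C\Lambda/I$. ∎

## Appendix B. Proof of Theorem 1

*Step 1: The likelihood.* Let $l(p;\zeta,z)=\ln(f(p;\zeta)/f(p;z))$ and $\mathrm{KL}(\zeta,z)=\int l(p;\zeta,z)f(p;\zeta)\,dp$. By Assumption 1(iii), $\mathrm{KL}$ is a uniform limit of continuous functions, so it is continuous. We claim that
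$$\mathbb E\sup_{a\in\mathcal A}\big|\operatorname{avg}[l(P_i;\gamma_i,a_i)-\mathrm{KL}(\gamma_i,a_i)]\big|\to0.\tag{4}$$
The contribution of $p<\delta$ is uniformly small by Assumption 1(iii). On $[\delta,1]\times\mathcal Z^2$, approximate $l$ uniformly by a polynomial. For this polynomial times $\mathbb I\{p\ge\delta\}$, Lemma A.1 bounds the expected supremum by $\epsilon\operatorname{diam}(\mathcal Z)^2+o(1)$. Since $\epsilon$, $\delta$ and the approximation error are arbitrary, (4) follows.

We use a consequence of compactness. If $\varphi,\psi\ge0$ are continuous on $\mathcal Z^2$ and $\varphi$ vanishes wherever $\psi$ does, then $\varphi\le\epsilon+C_\epsilon\psi$. In particular, $\mathrm{KL}(\zeta,z)\le\epsilon+C_\epsilon(\zeta-z)^2$. Compare $\hat\gamma$ with the point of $\mathcal A$ nearest to $\gamma$. By (4) and $b\to0$, we obtain $\operatorname{avg}\mathrm{KL}(\gamma_i,\hat\gamma_i)=o_P(1)$.

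*Step 2: The lfdr.* Since $\pi_0(\zeta)=f(1;\zeta)/f_0(1)$, the density $f(\cdot;\zeta)$ determines $\ell(\cdot;\zeta)$. Thus the continuous function $\max_{p\ge\delta}|\ell(p;\zeta)-\ell(p;z)|$ vanishes wherever $\mathrm{KL}$ does. Also, $\sup_\zeta F(\delta;\zeta)\to0$ as $\delta\to0$ by Dini's theorem. The same compactness argument gives
$$\operatorname{avg}|\hat\ell_i-\ell_i|=o_P(1).\tag{5}$$

*Step 3: The threshold.* By strict monotonicity and Scheffé's lemma, the distribution function of $\ell(P;\zeta)$ under $f(\cdot;\zeta)$ is jointly continuous in its argument and in $\zeta$. Hence $d_0(\gamma,\cdot)$ and $d_1(\gamma,\cdot)$ are equicontinuous, uniformly in $\gamma$ and $I$. The three processes
$$\operatorname{avg}\mathbb I\{\ell_i\le\eta\},\qquad \operatorname{avg}\mathbb I\{H_i=0,\ell_i\le\eta\},\qquad \operatorname{avg}\ell_i\mathbb I\{\ell_i\le\eta\}$$
are monotone, have means $d_0,d_1,d_1$ evaluated at $(\gamma,\eta)$, and have variances $O(\Lambda/I)$. Comparison on a finite grid shows that they are uniformly within $o_P(1)$ of their means. This remains true with $\hat\ell_i$ in place of $\ell_i$, by (5) and
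$$|\mathbb I\{\hat\ell_i\le\eta\}-\mathbb I\{\ell_i\le\eta\}|\le|\hat\ell_i-\ell_i|/\delta+\mathbb I\{|\ell_i-\eta|\le\delta\}.$$

The level $\eta=\alpha$ is always feasible, so $R\ge d_0(\gamma,\alpha)-o_P(1)$. Feasibility of the selected level gives $V\le\alpha R+o_P(1)$. Therefore $(\mathrm{FDP}-\alpha)_+=o_P(1)$, and boundedness proves the first claim.

Under Assumption 3, fix $\delta<c_0$. With probability tending to one, the level $\eta^*-\delta$ is feasible and no level at or above $\eta^*+\delta$ is. Thus $R-d_0^*$ and $V-d_1^*$ are $o_P(1)$. The remaining claims follow from $d_1^*=\alpha d_0^*$, boundedness and Lemma A.2. ∎

## Appendix C. Proof of Theorem 2

We have
$$\mathbb E|Y_i-m(z)|^2-\mathbb E|Y_i-m(\gamma_i)|^2=|m(z)-m(\gamma_i)|^2,$$
which lies between $c(z-\gamma_i)^2$ and $C(z-\gamma_i)^2$. Compare (2) at its minimizer with its value at the point of $\mathcal A_j$ nearest to $\gamma$. Apply Lemma A.1 to $|Y_i-m(z)|^2$ at both points, with $\epsilon\le c/2$. This gives
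$$\frac c2\|\hat\gamma-\gamma\|^2+\frac{\lambda K_{\hat\jmath}}I\le Cb_j+\frac{\lambda K_j}I+\frac\Lambda I(CK_{\hat\jmath}+CK_j+2M).$$
For $\lambda\ge2C\Lambda$, the term in $K_{\hat\jmath}$ on the right is absorbed by the left side. Taking expectations proves the theorem. ∎

## Appendix D. Proof of Theorem 3

If the strategy abstains, set $\hat\eta=\alpha$. In this appendix, $V$ and $R$ refer to the thresholds $s(\hat\gamma_i,\hat\eta)$ even upon abstention, while $\mathrm{FDP}$ and $T$ refer to the actual output. Put
$$e=\|\hat\gamma-\gamma\|,\qquad y=\hat\eta-\eta^*,\qquad D=e^2+\vartheta.$$
Note that $D\le C$.

*Step 1: Deterministic facts.* The functions $d_0$ and $d_1$ are Lipschitz in $(a,\eta)$. Also, $d_0^*\ge-G(\alpha)\ge c_0^2$. We claim that
$$(\eta^*d_0-d_1)(a,\eta)=\eta^*d_0^*-d_1^*+O\big(\|a-\gamma\|^2+(\eta-\eta^*)^2\big).\tag{6}$$
Let $\chi(p,z,\eta)=\eta f(p;z)-\pi_0(z)f_0(p)$. This function is Lipschitz on $\mathcal S\times\mathcal Z\times\mathcal I$, and it vanishes at $p=s(z,\eta)$ whenever that threshold is positive.

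The $i$th term of the difference in (6) is the integral of $\chi(\cdot,\gamma_i,\eta^*)$ from $s(\gamma_i,\eta^*)$ to $s(a_i,\eta)$. If the endpoints differ, the larger one is positive. Hence the integrand and the length of the interval are both $O(|a_i-\gamma_i|+|\eta-\eta^*|)$. This proves (6).

*Step 2: Stochastic expansions.* Let $X_i=(W_i,Y_i)$. Given $X=(X_i)$, the thresholds are fixed and the pairs $(H_i,P_i)$ are independent, with the $i$th law depending only on $X_i$. Thus $V-\mathbb E[V\mid X]$ and $R-\mathbb E[R\mid X]$ are centered, with variances at most $1/I$.

Every message value has conditional probability at least $q^J$ given $W_i$. By Assumption 4(iii),
$$\mathbb P(p<P_i\le p'\mid X_i)\le Cq^{-J}(p'-p)\qquad\text{for }p<p'\text{ in }\mathcal S.$$
Lemma A.1 therefore applies to each of
$$\mathbb P(H_i=0,P_i\le s(z,\eta)\mid X_i),\qquad \mathbb P(P_i\le s(z,\eta)\mid X_i),\qquad u(Y_i;z,\eta).$$
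Let $\xi_V,\xi_R,\xi_U$ be the three variables $Z^*$, with $V-\mathbb E[V\mid X]$ and $R-\mathbb E[R\mid X]$ added to the first two. All three are centered. Let $M$ be the sum of the three variables given by the lemma, and define $\omega\ge0$ by
$$\omega^2=\xi_V^2+\xi_R^2+\xi_U^2+\frac\Lambda I(C_\epsilon K_{\hat\jmath}+M).$$
Then $\mathbb E\omega^2\le C_\epsilon\kappa$. Writing $\bar B(\eta)=\operatorname{avg}B(\gamma_i,\hat\gamma_i,\eta)$, we have
$$\max\{|V-d_1(\hat\gamma,\hat\eta)-\xi_V|,\ |R-d_0(\hat\gamma,\hat\eta)-\xi_R|\}\le\epsilon(e^2+y^2)+\omega^2,\tag{7}$$
and, for all $\eta\in\mathcal I$,
$$|\widehat G(\eta)-\vartheta-(d_1-\alpha d_0)(\hat\gamma,\eta)-\bar B(\eta)-\xi_U|\le\epsilon(e^2+(\eta-\eta^*)^2)+\omega^2.\tag{8}$$

*Step 3: Localization.* Take $\epsilon\le c_0/2$ and let $\rho=e+\vartheta+\omega$. If $\rho\le1$, then (3) and (8) give
$$|\widehat G(\eta)-G(\eta)|\le C\rho+\tfrac12c_0|\eta-\eta^*|.$$
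Let $\Omega=\{\rho\le c_1\}$ for a small constant $c_1$. On $\Omega$, Assumption 3 yields $\widehat G(\alpha)<0<\widehat G(\bar\eta)$, so the strategy does not abstain. Continuity of $\widehat G$, Assumption 3 and (7) then give, on $\Omega$,
$$\widehat G(\hat\eta)=0,\qquad |y|\le C\rho,\qquad |R-d_0^*|\le C\rho\le d_0^*/2.\tag{9}$$
Outside $\Omega$, we have $|y|\le1\le\rho/c_1$. Since $\rho\le2\sqrt D+\omega$, the bound $y^2\le C(D+\omega^2)$ holds everywhere.

None of the constants in this step depends on $\epsilon$. We can therefore fix $\epsilon$ so small that (7) and (8) imply
$$\big|V-\alpha R-\widehat G(\hat\eta)+\vartheta+\bar B(\hat\eta)-\xi\big|\le D/2+C\omega^2,\tag{10}$$
where $\xi=\xi_V-\alpha\xi_R-\xi_U$ is centered and $|\xi|\le3\omega$.

*Step 4: Part (a).* Let $\sigma=D+\omega^2$ and $\xi'=\xi_R-\xi_V-\frac{1-\eta^*}{\eta^*-\alpha}\xi_U$. We claim that
$$\mathrm{FDP}-\alpha=\xi/d_0^*+O(\sigma),\qquad T-T^*=\xi'+O(\sigma).\tag{11}$$
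Outside $\Omega$, both statements hold because $\sigma\ge c$ and $|\xi|+|\xi'|\le C(1+\sigma)$. On $\Omega$, the first follows from (3), (9) and (10).

For the second statement on $\Omega$, (8) and (9) give $(d_1-\alpha d_0)(\hat\gamma,\hat\eta)=-\xi_U+O(\sigma)$. Insert this and (6) into the identity
$$(\eta^*-\alpha)(d_0-d_1)=(1-\alpha)(\eta^*d_0-d_1)+(1-\eta^*)(d_1-\alpha d_0),$$
and then use (7). This proves (11).

Taking expectations shows that $|\mathrm{FDR}-\alpha|$ and $|\mathbb E(T-T^*)|$ are at most $C\,\mathbb E\sigma$. Since $|T-T^*|\le\min\{1,C(\omega+\sigma)\}$, we also have $\mathbb E(T-T^*)^2\le C\,\mathbb E\sigma$. Lemma A.2 now proves (a).

*Step 5: Part (b).* By (3), $\bar B\ge e^2$. Unless the strategy abstains, $\widehat G(\hat\eta)\le0$, and (10) gives
$$V-\alpha R\le\xi-D/2+C\omega^2.\tag{12}$$
It suffices to prove that, on every outcome,
$$\mathrm{FDP}-\alpha\le\xi/d_0^*-cD+C\omega^2.\tag{13}$$
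Let $c_2\le c_1/2$ be a small constant. There are three cases.

- *On $\Omega$.* Divide (12) by $R\in[d_0^*/2,1]$. By (9), $|\xi/R-\xi/d_0^*|\le C\omega\rho\le D/4+C\omega^2$. This gives (13).
- *Outside $\Omega$, with $\omega\le c_2$.* Here $D\ge c_3:=c_1^2/16$. For small $c_2$, either nothing is rejected or (12) gives $V-\alpha R\le-c_3/4$. In both events, $\mathrm{FDP}-\alpha\le-c_4$, where $c_4=\min(\alpha,c_3/4)$. Choose $c_2$ so that also $|\xi|/d_0^*\le c_4/2$. Since $D$ is bounded, (13) holds for small $c$.
- *When $\omega>c_2$.* Inequality (13) holds for large $C$, because $D$ is bounded and $|\xi|\le3\omega$.

Taking expectations in (13) proves (b). ∎

## Appendix E. Proof of Theorem 4

We use signals with $\max_i|\gamma_i|\le2\delta$, where $\delta\le1/3$, so that $\beta\in[1/4,3/4]$. We choose a small $\epsilon$ first, then a small $\delta$, and finally a large $K_0$. Put $\kappa=K\Lambda/I=K/n$, and let $\mathcal L$ be the sum of positive parts in the theorem.

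*Step 1: The joint law.* We use Khinchine's representation of a decreasing density as a mixture of uniform densities. Independently at each of the $n$ points, draw a variable $W$ that equals one with probability $(8\beta-1)/7$ and otherwise has density $\beta w^{\beta-1}$ on $(0,1)$. The $\Lambda$ tests at that point share this variable.

For each test, independently draw a uniform variable $U_i$. Set $P_i=U_i$ with probability $1/8$, and $P_i=W_iU_i$ otherwise. The density of $P_i$ is
$$\beta+(1-\beta)\int_p^1\beta w^{\beta-2}\,dw=\beta p^{\beta-1}.$$
Given all these variables, draw the states independently, with null probabilities $\ell_i$.

Assumption 2 holds by Hölder's inequality. The conditional density of $P_i$ given $W$ lies between $1/8$ and $1/p$, so Assumption 4(iii) holds. The other assumptions were verified for the Beta model in Sections II and III.

The law of the $p$-values given $W$ does not depend on $\gamma$. At a point with signal value $\zeta$, the law of $W$ has divergence at most $C\zeta^2$ from its law at $\zeta=0$. By data processing, the laws of the $p$-values satisfy
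$$\mathrm{KL}(\mathbb P_\gamma\,\|\,\mathbb P_0)\le Cn\|\gamma\|^2.\tag{14}$$

*Step 2: The oracle near zero.* At $\gamma=0$, each $\ell_i$ is uniform and $G(\eta)=\eta(\eta-2\alpha)/2$. For general $\gamma$, the function $G$ differs from this by at most $C\|\gamma\|$ on $[\alpha,1]$. For small $\delta$, it follows that $G(\eta^*)=0$ and
$$|\eta^*-2\alpha|\le C\|\gamma\|.\tag{15}$$
Let $\Psi(\eta)=\operatorname{avg}\mathbb E(\eta-\ell_i)_+$ and $\varsigma=(\eta^*-\alpha)/d_0^*$. Then $\Psi(\eta^*)=(\eta^*-\alpha)d_0^*$ and $\Psi'(\eta^*)=d_0^*$.

The derivative $\Psi'$ equals $\operatorname{avg}\eta^{\exp\gamma_i}$ on $[0,1]$ and is constant on either side. As $\delta\to0$, it tends to $\eta$ uniformly on $[0,1]$, and its derivative tends to one uniformly on $[\alpha,1]$. Hence, for small $\delta$, we have $|\Psi'(\eta^*+y)-d_0^*|\le(1+\epsilon)|y|$ for all real $y$. Integrating gives
$$\Psi(\eta^*+y)\le\Psi(\eta^*)+d_0^*y+(1+\epsilon)y^2/2.\tag{16}$$
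We may also assume that $|\eta^*-2\alpha|$, $|d_0^*-2\alpha|$ and $|\varsigma-1/2|$ are at most $\epsilon$.

*Step 3: A small loss forces agreement with the oracle.* Let $h_i$ be the rejection indicators of $h$, and let $h_i^*=\mathbb I\{\ell_i\le\eta^*\}$. Let $\bar\ell$ be the average lfdr of the rejected tests, with $\bar\ell=0$ if there are none. By construction, $\mathbb E\bar\ell=\mathrm{FDR}(h)$. Define
$$y=R-d_0^*,\qquad \widehat\Psi(\eta)=\operatorname{avg}(\eta-\ell_i)_+,\qquad \xi=\widehat\Psi(\eta^*)-\Psi(\eta^*),$$
$$\Delta=\operatorname{avg}|h_i-h_i^*|\,|\ell_i-\eta^*|=\widehat\Psi(\eta^*)-R(\eta^*-\bar\ell).$$

Apply Lemma A.1 with the single set $\{\gamma\}$ and $\eta\in[-1,2]$. It gives $\omega\ge|\xi|$ with $\mathbb E\omega^2\le C_\epsilon\Lambda/I$ and
$$|(\widehat\Psi-\Psi)(\eta^*+y)-\xi|\le\epsilon y^2+\omega^2.$$
Every strategy satisfies $R(\eta-\bar\ell)\le\widehat\Psi(\eta)$ for all $\eta$. Taking $\eta=\eta^*+y$ and using (16), we obtain
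$$\Delta\ge(\tfrac12-2\epsilon)y^2-\omega^2.\tag{17}$$
The definitions and (17) then give
$$R(\bar\ell-\alpha-\varsigma y)=\Delta-\xi-\varsigma y^2\ge-\xi-3\epsilon y^2-\omega^2.$$
We deduce that
$$\bar\ell-\alpha-\varsigma y\ge-\xi/d_0^*-C\sqrt\epsilon\,y^2-C_\epsilon\omega^2.\tag{18}$$
If $R\ge\sqrt\epsilon$, divide by $R$ and use $|\xi/R-\xi/d_0^*|\le\sqrt\epsilon\,y^2+C_\epsilon\omega^2$. If $R<\sqrt\epsilon$, the left side of (18) is at least $\eta^*-2\alpha-\varsigma R\ge-2\sqrt\epsilon$. In that case $|y|\ge\alpha$ for small $\epsilon$, and $|\xi|/d_0^*\le\sqrt\epsilon+C_\epsilon\omega^2$, so (18) holds again.

Taking expectations in (18) yields
$$\mathbb Ey\le C\mathcal L+C\sqrt\epsilon\,\mathbb Ey^2+C_\epsilon\Lambda/I.\tag{19}$$
Given the $p$-values and the randomization of $h$, the variable $T$ has variance at most $1/I$ and mean
$$R(1-\bar\ell)=T^*+\xi-\Delta+(1-\eta^*)y.\tag{20}$$
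By (17), (20) and $\Delta\le1$, both $\mathbb Ey^2$ and $\mathbb E(T-T^*)^2$ are at most $C\,\mathbb E\Delta+C_\epsilon\Lambda/I$. Now (19), (20) and Lemma A.2 give
$$\mathbb E\Delta=\mathbb E(T^*-T)+(1-\eta^*)\mathbb Ey\le C\mathcal L+C\sqrt\epsilon\,\mathbb E\Delta+C_\epsilon\Lambda/I.$$
Fixing $\epsilon$ small enough, we conclude that
$$\mathbb E\Delta\le C(\mathcal L+\Lambda/I).\tag{21}$$

*Step 4: Agreement yields an estimate of the thresholds.* Let $s_i^*=s(\gamma_i,\eta^*)$. Hold the other $p$-values and the randomization fixed, and let $\hat s_i$ be the Lebesgue measure of the values of $P_i$ at which $h$ rejects test $i$. This defines an estimator $\hat s$ that does not use $\gamma$.

The set of values of $P_i$ on which $h_i\ne h_i^*$ has measure at least $|\hat s_i-s_i^*|$. The conditional density of $P_i$ is at least $1/8$, and $|p^{1-\beta}-\eta^*|\ge|p-s_i^*|/4$. The integral of $|p-s_i^*|$ over a set of measure $x$ is at least $x^2/4$. Therefore
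$$\mathbb E\Delta\ge\mathbb E\|\hat s-s^*\|^2/128.\tag{22}$$

*Step 5: A packing of an arbitrary band.* View the band as a subspace of $\mathbb R^n$, and let $X$ be a standard Gaussian vector in it. Its coordinate variances $\sigma_k^2\le1$ sum to $K$. Šidák's inequality [25] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the coordinate probabilities. With Chebyshev's inequality, it gives
$$\mathbb P(\max_k|X_k|\le2)\ge\prod_k(1-\sigma_k^2/4)\ge e^{-K/2}.$$
Moreover, $\mathbb P(|X|^2>9K)\le2^{K/2}e^{-9K/4}$. Hence the set $\{x:\max_k|x_k|\le2,\ |x|^2\le9K\}$ has Gaussian measure at least $e^{-K}$.

The unit ball in $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. A ball of radius $e^{-5/2}\sqrt K$ therefore has Gaussian measure at most $e^{-2K}$. It follows that the set above contains at least $e^K$ points separated by this radius. Scaling them by $\delta$ gives signals with
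$$\max_i|\gamma_i|\le2\delta,\qquad\|\gamma\|\le3\delta\sqrt\kappa,\qquad\|\gamma-\gamma'\|\ge e^{-5/2}\delta\sqrt\kappa.$$

Since $s(z,\eta)=\eta^{1+\exp z}$ and $\eta^*$ is near $2\alpha<1$,
$$\|s^*(\gamma)-s^*(\gamma')\|\ge c\|\gamma-\gamma'\|-C|\eta^*(\gamma)-\eta^*(\gamma')|.$$
By (15), the levels $\eta^*(\gamma)$ lie in an interval of length $C\delta\sqrt\kappa$. Divide this interval into a large constant number of equal parts, and keep the signals in the most populated part. At least $e^K/C$ signals remain, and their threshold vectors are separated by $c\delta\sqrt\kappa$.

By (14), their laws have divergence at most $C\delta^2K$ from $\mathbb P_0$. Fano's inequality shows that any rule for identifying the signal errs with average probability at least
$$1-\frac{C\delta^2K+\ln2}{K-\ln C}\ge\frac12,$$
provided that $\delta$ is small and $K_0$ is large. Apply this to the rule that selects the threshold vector nearest to $\hat s$. For one of the signals, we obtain $\mathbb E\|\hat s-s^*\|^2\ge c\delta^2\kappa$.

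Together with (21) and (22), this gives $\mathcal L\ge(c\delta^2-C/K)\kappa$. Increasing $K_0$ completes the proof. ∎
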